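\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ext}{\mathrm{Adv}_{\rm ext}}
\newcommand{\Onl}{\mathrm{Adv}_{\rm onl}}
\newcommand{\orth}{\textsf{orth}}
\newcommand{\FP}{\textsf{FedPower}}

\begin{document}
\title{\LARGE\textbf{What the Output of FedPower Reveals:\\
An Exact Law and the Privacy Cost of Local Iterations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed eigenspace estimation is commonly made private by adding Gaussian
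noise to every power iteration, in an amount that protects against an observer
of all messages. We study how much privacy is gained when only the final
eigenspace is published, a question left open for the \FP{} algorithm. The
answer depends on the number $p$ of iterations per communication round. For
$p=1$, the algorithm is exactly solvable. For every matrix, rank and noise
level, the noisy power method is a reversible Markov chain whose stationary law
is a matrix Bingham distribution, that is, an exponential mechanism. After
polynomially many iterations its output satisfies \emph{pure} differential
privacy, with no eigengap assumption. For every $p\geq2$, local iterations with
Procrustes alignment can simulate an arbitrary threshold network. We deduce
that, for small noise and fixed $p$, the published eigenspace leaks in the worst
case a constant fraction of what the entire transcript leaks. Neither averaging
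over machines nor hiding the iterates then helps, even on nearly homogeneous
data for which the output is accurate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many statistical analyses draw on records that are divided among several
organizations and cannot be pooled. \emph{Federated learning} lets each
organization compute on its own records and exchange only short updates.
Because the updates also carry personal information, they are perturbed so as
to satisfy \emph{differential privacy} (DP) \citep{dwork2006}. The amount of
noise determines the accuracy of the analysis, and it should depend on what an
adversary gets to see.

This paper concerns the leading eigenspace of a matrix that is distributed over
$m$ machines. The \FP{} algorithm of \citet{guo2021} lets each machine run $p$
noisy power iterations, aligns the local results by the \emph{Orthogonal
Procrustes Transformation} (OPT), and averages them. Its noise is calibrated
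against an onlooker who reads every message of all $T$ iterations. In their
conclusion, \citet{guo2021} ask how much is leaked to an \emph{external
adversary} who sees only the published result, and they express the hope that
it is less. Two gains are conceivable. Averaging combines the noise of all
machines, which could save a factor $\sqrt m$. Later iterations overwrite
earlier ones, which could remove the factor $\sqrt T$. For convex optimization
the second gain is real \citep{altschuler2022}, but eigenspace estimation is not
convex.

We first treat $p=1$, where \FP{} is the noisy power method of
\citet{hardt2014} with noise level $\sigma$. This method is usually analyzed by
perturbation bounds. We find its long-run law exactly. The projection $P$ onto
the output has density proportional to
\[
\exp\{\tr(A^2P)/(2\sigma^2)\}.
\]
No small-noise or high-dimensional limit is involved. This law is the
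exponential mechanism of \citet{chaudhuri2013}, applied to $A^2$. Thus two
standard algorithms for private PCA have the same output distribution in the
long run. We prove convergence at the level of densities, so that an algorithm
built from Gaussian noise attains DP with $\delta=0$. Both gains are present.

We then show that a single additional local iteration can remove both gains.
For $p\geq2$, each alignment depends on the private iterate of a reference
machine, and the alignments act as threshold gates. With suitable data, the
unmodified algorithm measures one record in every round, adds up the
measurements in a binary counter, and stores the counter in the low-order digits
of its output. The external adversary is then as successful as the onlooker, up
to a factor $O(\sqrt p)$. Hence the hoped-for improvement fails in the worst
case as soon as local iterations are used.

Section~\ref{sec:prelim} describes the algorithm and the adversaries.
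Section~\ref{sec:main} states the results. Section~\ref{sec:related} compares
them with earlier work, and Section~\ref{sec:conclusion} lists what remains
open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Noisy Power Method}

Machine $i\in[m]$ holds $s$ records in $\R^d$, which form the rows of $M_i$.
Records have Euclidean norm at most one. (\citet{guo2021} normalize them to norm
one, but their privacy proof uses only the upper bound.) Let $n=ms$ and
\[
A_i=\frac1sM_i^\intercal M_i,\qquad A=\frac1m\sum_{i=1}^mA_i .
\]
The eigenvalues of $A$ are $\lambda_1\geq\dots\geq\lambda_d\geq0$, and
$\tr A\leq1$. For an iteration rank $1\leq r<d$, the noisy power method repeats
\begin{equation}\label{2.1}
Y\leftarrow AZ+\sigma G,\qquad Z\leftarrow\orth(Y).\tag{2.1}
\end{equation}
Here $G$ is a fresh $d\times r$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries,
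and $\orth(Y)$ is an orthonormal basis of the column span of $Y$.

\subsection{Federated Power Method}\label{sec:fed}

Algorithm~\ref{alg} is \FP{} with full participation and OPT. We assume that $p$
divides $T$ and write $R=T/p$ for the number of rounds. The published object is
the subspace $V_R$, for instance in the form of its projection matrix.

\begin{algorithm}[htb]
\small
\caption{FedPower \citep{guo2021}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{A_i\}_{i=1}^m$, rank $r$, iterations $T$, period $p$,
noise level $\nu>0$.
\STATE \textbf{Initialization:} $Z=\orth(G)$ and $V_0=\spn Z$.
\FOR{$t=1$ to $R$}
\STATE Machine $i$ sets $Z^{(i)}=Z$ and performs
$Z^{(i)}\leftarrow\orth(A_iZ^{(i)}+\nu G)$ a total of $p-1$ times.
\STATE Machine $i$ sends $Z^{(i)}$ and $Y^{(i)}=A_iZ^{(i)}+\nu G$.
\STATE The server finds the orthogonal $D^{(i)}$ minimizing
$\|Z^{(i)}D-Z^{(1)}\|_F$, the polar factor of $Z^{(i)\intercal}Z^{(1)}$.
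\STATE The server sets $Y=\frac1m\sum_iY^{(i)}D^{(i)}$, $Z=\orth(Y)$ and
$V_t=\spn Z$.
\ENDFOR
\STATE \textbf{Output:} $V_R$.
\end{algorithmic}
\end{algorithm}

Two observations will be used throughout. First, the noise in line 5 is
independent of all $Z^{(i)}$ and $D^{(i)}$. Therefore
\begin{equation}\label{2.2}
Y=\frac1m\sum_{i=1}^mA_iZ^{(i)}D^{(i)}+\sigma\bar G,\qquad
\sigma:=\nu/\sqrt m,\tag{2.2}
\end{equation}
with a fresh standard Gaussian matrix $\bar G$. For $p=1$ this is \eqref{2.1}.
Second, the law of $(V_t)$ does not depend on which orthonormal bases are used.
Indeed, a rotated Gaussian matrix is Gaussian, and replacing each $Z^{(i)}$ by
$Z^{(i)}O_i$ replaces $Z^{(i)}D^{(i)}$ by $Z^{(i)}D^{(i)}O_1$.

\subsection{Adversary Model and Differential Privacy}

Two datasets are \emph{neighbors} if they differ in one record. An algorithm
$\mathcal M$ is $(\varepsilon,\delta)$-DP if
$\mathbb P(\mathcal M(\mathcal D)\in S)\leq
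e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in S)+\delta$
for all neighbors $\mathcal D,\mathcal D'$ and all events $S$.

\begin{defn}[Advantage]
$\Ext$ is the supremum, over neighboring datasets, of the total variation
distance between the two laws of $V_R$. $\Onl$ is the same quantity for the list
of all messages.
\end{defn}

If the output is $(\varepsilon,\delta)$-DP, then $\Ext\leq\varepsilon+\delta$.
One record changes $A_iZ$ by at most $\sqrt2/s$ in Frobenius norm. The chain rule
for the Kullback--Leibler divergence and Pinsker's inequality therefore give
\begin{equation}\label{2.3}
\Ext\leq\Onl\leq\min\Big\{1,\frac{\sqrt T}{s\nu}\Big\}.\tag{2.3}
\end{equation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the
projection onto a subspace $V$, and $P_a$ for the projection onto a vector $a$.
The uniform law on $r$-dimensional subspaces is $dV$. For vectors,
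$z\propto u$ means that $z$ is a positive multiple of $u$. The letters $c,C$
denote positive absolute constants, and $O(x)$ is a scalar, vector or matrix of
norm at most $Cx$.

\section{Privacy of the Published Eigenspace}\label{sec:main}

\subsection{Federated Power Method without Local Iterations}

Define the matrix Bingham distribution
\begin{equation}\label{3.1}
\pi_A(dV)=\frac{\exp\{\tr(A^2P_V)/(2\sigma^2)\}\,dV}
{\int\exp\{\tr(A^2P_W)/(2\sigma^2)\}\,dW},\tag{3.1}
\end{equation}
and let
\[
\Lambda:=d+4+\sigma^{-2},\qquad
\Delta_T:=\frac{2r}{\sigma}\exp\Big(-\frac{T-1}{36\Lambda}\Big).
\]

\begin{thm}[Exact law]\label{thm:law}
For every symmetric $A$, every $1\leq r<d$ and every $\sigma>0$, the subspaces
generated by \eqref{2.1} form a Markov chain that is reversible with respect to
$\pi_A$. If $\|A\|_F\leq1$, then for every start and every $T\geq1$,
\[
\TV\big(\mathrm{Law}(V_T),\pi_A\big)\leq\Delta_T,\qquad
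\Big\|\frac{d\,\mathrm{Law}(V_{T+2})}{d\pi_A}-1\Big\|_\infty
\leq e^{3/(2\sigma^2)}\Delta_T .
\]
\end{thm}

The condition $\|A\|_F\leq1$ holds for all datasets. The eigenvalues of $A$ may
be tied or arbitrarily close.

\begin{cor}\label{cor:pure}
Let $p=1$.
\begin{itemize}
\item[(a)] Let $0<\varepsilon\leq1$ and $\nu^2=4/(s\varepsilon)$. For every
$T\geq C(d+n\varepsilon)(n\varepsilon+\log(d/\varepsilon))$, the output is
$(\varepsilon,0)$-DP. Moreover, for $t>0$, with probability at least
$1-2e^{-t}$,
\[
\|A-P_{V_T}A\|_F^2\leq\sum_{i>r}\lambda_i^2+\frac{16(rd+t)}{n\varepsilon}.
\]
\item[(b)] For all $\nu$ and $T$,
\begin{equation}\label{3.2}
\Ext\leq\frac{C}{s\nu}\sqrt{\frac{\min\{T,\Lambda\log(4rn)\}}{m}}.\tag{3.2}
\end{equation}
\end{itemize}
\end{cor}

Part (a) cannot come from composition, because even one Gaussian release is not
$(\varepsilon,0)$-DP. Part (b) displays both gains over \eqref{2.3}.

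\subsection{Federated Power Method with Local Iterations}

The next theorem shows that neither gain survives local iterations.

\begin{thm}[No amplification]\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $p\geq2$,
$r\geq1$ and
\[
T/p\geq C,\quad m\geq C\log T,\quad d\geq r+C\log(mT),\quad s\geq4d,\quad
m\nu^2\leq(pd)^{-Cp}.
\]
If $r\geq2$, assume also $T\nu^4\leq(pd)^{-Cp}$. Then
\begin{equation}\label{3.3}
\Ext\geq c\min\Big\{1,\frac{\sqrt{T/p}}{s\nu}\Big\}
\geq\frac{c}{\sqrt p}\,\Onl.\tag{3.3}
\end{equation}
If in addition $T/p\geq C(s\nu)^2$, then $\Ext\geq0.95$.
\end{thm}

In this regime, $(\varepsilon,\delta)$-DP against the external adversary with
$\delta\leq\varepsilon<c/2$ requires $\nu\geq c\sqrt{T/p}/(2s\varepsilon)$. This
has the same dependence on $T$, $m$, $n$ and $\varepsilon$ as the noise that
\citet{guo2021} use against the onlooker. For $r=1$ and fixed $p$, the theorem
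applies with $d$, $m$ and $1/\nu$ all polylogarithmic in $T$. For $r\geq2$, it
applies up to $T$ of order $\nu^{-4}$, whereas \eqref{3.2} stops growing at about
$m\nu^{-2}$.

The proof rests on the fact that \FP{} can be programmed through its data.

\begin{defn}[Threshold network]
A network with $J$ units has states $x(t)\in\{\pm1\}^J$ and inputs
$y(t)\in\{\pm1\}$. It evolves by
\begin{equation}\label{3.4}
x_1(t+1)=y(t),\qquad
x_j(t+1)=\sign\Big(w_{j0}+\sum_{l=1}^Jw_{jl}x_l(t)\Big)\quad(j\geq2),\tag{3.4}
\end{equation}
where $w_{j0}\in\mathbb Z+\frac12$, the other weights are integers, $w_{jj}=0$,
and all weights lie in $[-J,J]$.
\end{defn}

\begin{thm}[Simulation]\label{thm:sim}
There are absolute constants $c_0\leq1\leq C_0$ with the following property. Fix
a network with $J$ units, $p\geq2$, $r\geq1$ and $\kappa\in(0,1]$. Suppose
\[
d\geq\max\{C_0,\,r+J+1,\,\log(mT)\},\quad m\geq J+3,\quad s\geq4d,\quad
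m\nu^2\leq(pd)^{-C_0p}.
\]
Then there are datasets $\mathcal D^+,\mathcal D^-$, which differ in
$\lceil\kappa s\nu\rceil$ records of machine 1, and a map $\mathrm{dec}$ from
subspaces to $\{\pm1\}^J$, such that the following holds. Under
$\mathcal D^\pm$ there are random signs $y(t)$, $3\leq t\leq R$, adapted to the
history $\mathcal F_t$ of the first $t$ rounds, for which:
\begin{itemize}
\item[(a)] with probability at least $0.99$, the states $x(t)=\mathrm{dec}(V_t)$
obey \eqref{3.4} for all $3\leq t<R$;
\item[(b)] $\pm\E[y(t)\mid\mathcal F_{t-1}]\geq c_0\kappa-\gamma$, where
$\gamma=0$ if $r=1$ and $\gamma=(pd)^{C_0p}\nu^2$ if $r\geq2$.
\end{itemize}
\end{thm}

\subsection{Discussion}

\paragraph{Role of heterogeneity.}
For $r\geq2$, the datasets in the proof satisfy
$\eta:=\max_i\|A_i-A\|/\|A\|\leq1/d$ and $\lambda_r/\lambda_{r-1}\leq1/d$. With
probability $0.99$, the leading $(r-1)$-dimensional eigenspace lies within angle
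$O(d^{3/2}\sigma)$ of the output; see \eqref{B.5}. The run is therefore accurate
for the target rank $r-1$, and the leak is carried by the one spare column.

\paragraph{Role of OPT.}
\citet{guo2021} attribute the difficulty of their question to the rotation of
the noise by OPT. By \eqref{2.2}, that rotation is harmless. What matters is the
rotation of the signal, which makes every summand in \eqref{2.2} a discontinuous
function of the private iterate $Z^{(1)}$.

\paragraph{Scope.}
The exponent $C$ in Theorem~\ref{thm:lower} is large, and the data are designed
for the purpose. Since DP is a worst-case guarantee, the theorem rules out a
better general privacy analysis. It does not describe typical data. In the other
direction, Corollary~\ref{cor:pure}(a) uses more than $d$ rounds, so it does not
save communication.

\section{Related Works and Contributions}\label{sec:related}

The noisy power method was analyzed by \citet{hardt2014}, who obtain privacy by
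composing Gaussian mechanisms. Recent work proves gap-free accuracy bounds for it
\citep{ene2026} and uses it for federated preconditioning \citep{koskela2026}.
Local power iterations are due to \citet{li2021}, and Procrustes averaging was
also studied by \citet{charisopoulos2021}.

\citet{chaudhuri2013} proposed the matrix Bingham law as an exponential mechanism
for PCA. Samplers are known for rank one \citep{kapralov2013,ge2021} and for
complex subspaces \citep{leake2021}. \citet{yun2025} determine its privacy and
accuracy in a high-dimensional limit. It is standard that Langevin diffusion with
a quadratic potential has a Bingham stationary law. We are not aware of an
earlier observation that the discrete iteration \eqref{2.1}, with no step size
and no Metropolis correction, has one exactly.

Hiding the iterates improves privacy in convex optimization
\citep{feldman2018,altschuler2022}. The closest negative result is due to
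\citet{annamalai2024}, who designs a non-convex loss for which the last iterate
of noisy gradient descent leaks as much as all iterates. We take from that work
the idea of storing the adversary's statistic in the iterate. There the update
rule can be designed freely through the loss. Here the algorithm is fixed, its
start is random, and only positive semi-definite data can be chosen. Threshold
networks go back to \citet{mcculloch1943}.

Our convergence proof views \eqref{2.1} as a product of random matrices and
restricts it to circles of subspaces. \citet{lessa2021} and
\citet{bednarski2025} use the same circles, together with entropy, to study gaps
between Lyapunov exponents; see also \citet{drogin2026} for large matrices. We
use instead the conformally invariant energy of \citet{douglas1931}.

\paragraph{Our Contributions.}
\begin{itemize}
\item We determine the stationary law of the noisy power method for every matrix,
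rank and noise level, and we derive pure DP and gap-free accuracy from it.
\item We show that \FP{} with any $p\geq2$ simulates threshold networks, despite
its noise and its random start.
\item We answer the question of \citet{guo2021} on the external adversary. The
hoped-for gain exists for $p=1$. For each fixed $p\geq2$, the onlooker bound is
tight up to a constant in the regime of Theorem~\ref{thm:lower}.
\end{itemize}

\section{Conclusion and Discussion}\label{sec:conclusion}

Without local iterations, \FP{} converges to an exponential mechanism. With them,
its output can retain a running record of the whole computation. The results are
theoretical, and we report no experiments.

Three questions remain. First, Theorem~\ref{thm:lower} assumes that $m\nu^2$ is
small, so that a single machine can be heard in the average. We do not know the
answer for larger noise, or for $r\geq2$ and $T$ beyond $\nu^{-4}$. Second, our
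gates use OPT, and the case of local iterations without alignment is open. Third,
pure DP is proved only after a burn-in. It would be useful to know whether the
random start gives a comparable $\varepsilon$ at every $T$.

\section*{Appendix}

Parts \textbf{A} and \textbf{B} treat $p=1$ and $p\geq2$. Part \textbf{C} proves
two technical lemmas, and Part \textbf{D} states the standard facts that we use.

\subsection*{A. No local iterations}

\subsubsection*{Proof of Theorem \ref{thm:law}}

\paragraph{First step: Detailed balance.}
Since the choice of basis is immaterial, we orthonormalize by the polar
decomposition $Y=Z'H$, where $H$ is symmetric positive definite. Lebesgue measure
on $\R^{d\times r}$ is invariant under left rotations, which fix $H$ and act
transitively on $Z'$. Hence it factors as $dZ'\,\mu(dH)$, with $dZ'$ uniform.
Expanding $\|Z'H-AZ\|_F^2$, the density of $Z'$ given $Z$ is a constant times
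\[
\exp\Big(-\frac{\|AZ\|_F^2}{2\sigma^2}\Big)
\int\exp\Big(-\frac{\tr H^2}{2\sigma^2}
+\frac{\tr(HZ'^\intercal AZ)}{\sigma^2}\Big)\mu(dH).
\]
Both $A$ and $H$ are symmetric, so $\tr(HZ'^\intercal AZ)=\tr(HZ^\intercal AZ')$.
The integral is thus symmetric in $(Z,Z')$. This is detailed balance for the
weight $\exp(\|AZ\|_F^2/(2\sigma^2))$. Passing to spans gives reversibility with
respect to $\pi_A$.

\paragraph{Second step: Total variation.}
Let $K$ be the transition operator on functions of subspaces. For a full-rank
$d\times(r+1)$ matrix $X=[X_0,x_1,x_2]$, whose last two columns are $x_1,x_2$,
put
\[
f_X(\theta)=f\big(\spn[X_0,\;x_1\cos\theta+x_2\sin\theta]\big),\qquad
\theta\in\R/\pi\mathbb Z .
\]
For $u(\theta)=\sum_l\hat u_le^{2\mathrm il\theta}$, define
\begin{equation}\label{A.1}
\|u\|_*^2=\sum_l|l||\hat u_l|^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_0^\pi
\frac{|u(\theta)-u(\theta')|^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta',
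\qquad [f]=\sup_X\|f_X\|_* .\tag{A.1}
\end{equation}
The identity follows from Parseval's formula and
$\int_0^\pi\sin^2(l\phi)/\sin^2\phi\,d\phi=\pi|l|$. Regard $\theta$ as a line in
$\R^2$. In the coordinate $x=\cot\theta$, the measure
$d\theta\,d\theta'/\sin^2(\theta-\theta')$ becomes $dx\,dx'/(x-x')^2$. So
$\|\cdot\|_*$ is invariant under rotations and under affine maps of $x$, hence
under all of $GL_2(\R)$. By Gram--Schmidt, the supremum in \eqref{A.1} may be
restricted to orthonormal $X$.

Let $0\leq f\leq1$ and let $X$ be orthonormal. By Lemma~\ref{lem:gauss}(a), the
function $u=(K^Tf)_X$ is $1/(2\sigma)$-Lipschitz for every $T\geq1$. Hence
$\sum l^2|\hat u_l|^2\leq(4\sigma)^{-2}$, and in particular
$[Kf]\leq1/(4\sigma)$. Lemma~\ref{lem:contract} then gives
$\sum|l||\hat u_l|^2\leq(4\sigma)^{-2}e^{-(T-1)/(9\Lambda)}$. Two applications of
Cauchy--Schwarz yield
\[
\sup u-\inf u\leq2\Big(\sum_{l\neq0}|l|^{-3/2}\Big)^{1/2}
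\Big(\sum_l|l||\hat u_l|^2\sum_ll^2|\hat u_l|^2\Big)^{1/4}
\leq\frac2\sigma e^{-(T-1)/(36\Lambda)} .
\]
Any subspace can be turned into any other by at most $r$ exchanges of one basis
vector, and each exchange stays on one such circle. So
$\sup K^Tf-\inf K^Tf\leq\Delta_T$. As $\pi_A$ is stationary, the first bound
follows.

\paragraph{Third step: Densities.}
Let $k_t(V,\cdot)$ be the $t$-step density with respect to $\pi_A$. The span of
$\sigma G$ is uniform. By Lemma~\ref{lem:gauss}(a) and data processing, the
one-step density with respect to $dV$ has squared $L^2$ norm at most
$e^{1/\sigma^2}$. Also $d\pi_A/dV\geq e^{-1/(2\sigma^2)}$. Hence
$\int k_1(V,\cdot)^2d\pi_A\leq e^{3/(2\sigma^2)}$. Since $k_1$ is symmetric,
Cauchy--Schwarz gives $0\leq k_2\leq e^{3/(2\sigma^2)}$. The second bound follows
from
\[
k_{T+2}(V,W)-1=\int k_2(U,W)\,\big(K^T(V,dU)-\pi_A(dU)\big).\tag*{$\blacksquare$}
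\]

\subsubsection*{Proof of Corollary \ref{cor:pure}}

\paragraph{First step: Privacy of $\pi_A$.}
Let $A-A'=(xx^\intercal-x'x'^\intercal)/n$ and $S=A+A'$. Then
\[
n\tr\big((A^2-A'^2)P\big)=\langle Px,Sx\rangle-\langle Px',Sx'\rangle .
\]
We have $\|Px-x/2\|\leq1/2$ and $\|S\|\leq2$. As $P$ varies, each inner product
therefore stays in an interval of length $2$. The log-ratio of two probability
densities cannot have a constant strict sign, so
\begin{equation}\label{A.2}
|\log(d\pi_A/d\pi_{A'})|\leq2/(n\sigma^2).\tag{A.2}
\end{equation}

\paragraph{Second step: Accuracy of $\pi_A$.}
Let $F(V)=(\sum_{i\leq r}\lambda_i^2-\tr(A^2P_V))/(2\sigma^2)$. Use the
coordinates of Lemma~\ref{lem:james} around a leading eigenspace $U$. Then
\[
F=\frac1{2\sigma^2}\sum_l\sin^2\theta_l\,
\big(u_l^\intercal A^2u_l-u_l'^\intercal A^2u_l'\big),
\]
and every bracket is nonnegative. Halving all angles multiplies $F$ by at most
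$1/2$. Since $\sin(\phi/2)\geq\frac12\sin\phi$ on $[0,\pi]$, it multiplies the
volume element by at least $2^{-q-q|d-2r|-q(q-1)}=2^{-r(d-r)}$. Therefore
$\int e^{-F}dV\geq2^{-r(d-r)}\int e^{-F/2}dV$, that is,
$\E_{\pi_A}e^{F/2}\leq2^{r(d-r)}$. By Markov's inequality, $F\leq2(rd+t)$ with
$\pi_A$-probability at least $1-e^{-t}$. Finally,
$\|A-P_VA\|_F^2=\sum_{i>r}\lambda_i^2+2\sigma^2F$.

\paragraph{Third step: Finite $T$.}
In (a), $\sigma^2=4/(n\varepsilon)$, and Theorem~\ref{thm:law} shows that the
density of $V_T$ with respect to $\pi_A$ is within $\varepsilon/6$ of one. By
\eqref{A.2}, the privacy loss is at most
$\varepsilon/2+\log\frac{1+\varepsilon/6}{1-\varepsilon/6}\leq\varepsilon$. The
failure probability in the second step at most doubles.

For (b), the argument for \eqref{2.3}, applied to \eqref{2.1}, gives
$\Ext\leq\sqrt T/(n\sigma)$. If $T\geq1+36\Lambda\log(4rn)$, then also
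$\Ext\leq2/(n\sigma^2)+2\Delta_T\leq3\sqrt\Lambda/(n\sigma)$. It remains to note
that $n\sigma=s\nu\sqrt m$. \hfill$\blacksquare$

\subsection*{B. Local iterations}

\subsubsection*{Proof of Theorem \ref{thm:sim}}

\emph{Proof sketch.} The first $r-1$ columns stay near a subspace shared by all
machines. The last column is close to a multiple of
$e_0+\frac y2e_*+\alpha x$, where $\alpha$ is small. The reference machine damps
the two large coordinates, which exposes $x$. The iterate of gate machine $j$
points along the weight vector of unit $j$, so OPT computes the sign in
\eqref{3.4}. The last local multiplication then turns this iterate toward the
coordinate that stores $x_j$. A sensor machine is almost orthogonal to the
reference, so its alignment is a coin toss, which the differing records bias.

\paragraph{First step: Construct the data.}
Let $k=r-1$ and split $\R^d=\R^k\oplus\R^{d-k}$. If $r=1$, all blocks of size $k$
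are absent. Fix orthonormal vectors $e_0,e_*,e_1,\dots,e_J$ in the second
summand, and identify $x\in\{\pm1\}^J$ with $\sum_jx_je_j$. Set
\begin{equation}\label{B.1}
h=(pd)^{-10},\quad\alpha=h^{3p+4},\quad\iota=(h\alpha)^3,\quad
\nu_0=4d\nu,\quad\bar\nu=5\sqrt d\,\nu_0,\quad
\eta_0=\sqrt m\,\bar\nu/\iota.\tag{B.1}
\end{equation}
Then $\bar\nu\leq\iota\eta_0$. For large $C_0$, the assumption on $m\nu^2$ gives
$\eta_0\leq\iota^2$. We also use $d\geq C_0$ to absorb absolute constants into
powers of $h$.

Let $v_1=he_0+\sqrt{1-h^2}\,e_*$ and $c_1=\frac12$. For $j\geq2$, let
$w_j=\sum_{l=0}^Jw_{jl}e_l$, $v_j=w_j/\|w_j\|$ and $c_j=v_j^\intercal e_0$. Since
$\|w_j\|\leq d^2$, we have $|c_j|\geq h$ for every $j$. Also $v_j\perp e_j$.
Put
\[
\xi_j=h^{3p-1}c_j,\qquad a_j=e_j+\xi_je_0,\qquad
b_j=v_j-\xi_j(v_j^\intercal e_0)e_j ,
\]
so that $a_j\perp b_j$. Machine 1 is the \emph{reference}. Among the other
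machines we choose a \emph{carrier}, a \emph{sensor} and $J$ \emph{gates}, and we
define
\begin{gather*}
B_{\rm ref}=h\alpha\Big(\alpha^{1/(p-1)}e_0e_0^\intercal
+\sum_{j=1}^Je_je_j^\intercal\Big),\qquad
B_{\rm car}=e_0e_0^\intercal,\qquad B_{\rm sen}=\tfrac12e_*e_*^\intercal,\\
B_{[j]}=h^{3p+2}\big(P_{a_j}+h^3P_{b_j}\big).
\end{gather*}
All remaining machines have $B_i=0$. Machine $i$ receives the matrix
$(\I_k\oplus\eta_0B_i)/(4d)$. Its trace is at most $1/4$, so it is realized by at
most $s/4+d\leq s/2$ records along its eigenvectors. In $\mathcal D^\pm$,
machine 1 also receives $\kappa\nu\,u_\pm u_\pm^\intercal$, where
$u_\pm=(e_0\pm e_*)/\sqrt2$. This takes $\lceil\kappa s\nu\rceil\leq s/2$ equal
records. All other records are zero.

Multiplying all matrices and the noise by $4d$ changes no subspace. From now on,
the noise level is $\nu_0$ and
\[
A_i=\I_k\oplus\eta_0B_i+\mathbf 1\{i=1\}\,\kappa\nu_0\,u_\pm u_\pm^\intercal .
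\]

\paragraph{Second step: Reduce to one column.}
We use orthonormal bases of the form
\begin{equation}\label{B.2}
Z(N,z)=\begin{pmatrix}Q&0\\NQ&z\end{pmatrix},\qquad
Q=(\I_k+N^\intercal N)^{-1/2},\quad\|z\|=1,\quad N^\intercal z=0.\tag{B.2}
\end{equation}
If $Y$ has full rank and its upper left $k\times k$ block $Y_{11}$ is invertible,
column elimination shows that $\spn Y$ has the basis $Z(N',z')$ with
\begin{equation}\label{B.3}
z'\propto Y_{22}-Y_{21}Y_{11}^{-1}Y_{12},\qquad
N'=(\I-z'z'^\intercal)Y_{21}Y_{11}^{-1}.\tag{B.3}
\end{equation}
This basis has the orientation of $Y$ if $\det Y_{11}>0$. Otherwise we reverse
$z'$, so that orientation is always preserved. A subspace determines $z$ up to
sign, and we define
$\mathrm{dec}(V)_j=\sign((e_0^\intercal z)(e_j^\intercal z))$.

Call a round \emph{good} if $\bar G$ and the Gaussian matrices in line 4 all have
norm at most $4\sqrt d$. By Lemma~\ref{lem:gauss}(b), all rounds are good except
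with probability $mTe^{-2d}\leq e^{-d}$.

Consider a good round that starts with $\|N\|\leq1/h$. We count the term
involving $u_\pm$ as noise, so the noise in a local step has norm at most
$\bar\nu$. In such a step $\det Y_{11}>0$, $\|Y_{11}^{-1}\|\leq2(1+\|N\|)$,
$\|Y_{12}\|\leq\bar\nu$ and $\|Y_{21}\|\leq\eta_0\|N\|+\bar\nu$. By \eqref{B.3},
\begin{equation}\label{B.4}
\|N'\|\leq2(1+\|N\|)(\eta_0\|N\|+\bar\nu)\leq\zeta:=8\eta_0/h^2,\qquad
z'\propto B_iz+O(\bar\nu/\eta_0).\tag{B.4}
\end{equation}
Note that $d\zeta\leq\iota$. Let $z^{(i)}$ be the vector $z$ of machine $i$ after
$p-1$ steps. Then
\[
X:=Z^{(i)\intercal}Z^{(1)}
=\diag\big(\I_k,\langle z^{(i)},z^{(1)}\rangle\big)+O(\zeta).
\]
Write $X=D^{(i)}H$ with $H\succeq0$. For a unit vector $u$ in the first block,
$\|(H-\I)u\|\leq\|(H^2-\I)u\|=O(\zeta)$, and hence $D^{(i)}u=u+O(\zeta)$. As
$D^{(i)}$ is orthogonal, it follows that
\[
D^{(i)}=\diag(\I_k,\chi_i)+O(\zeta),\qquad\chi_i:=\sign\det X .
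\]
Moreover, $\chi_i=\sign\langle z^{(i)},z^{(1)}\rangle$ whenever this inner
product has absolute value at least $h^2$.

Now consider the average $Y$ in \eqref{2.2}. Its first $k$ rows are
$[\I_k,0]+O(\zeta)$. At most $2d$ of the $B_i$ are nonzero, so the other rows of
$mY$ are
\[
\Big[0,\ \eta_0\sum_i\chi_iB_iz^{(i)}\Big]+O(d\eta_0\zeta+\sqrt m\,\bar\nu).
\]
The error is $O(\eta_0\iota)$. By \eqref{B.3}, the next global state satisfies
\begin{equation}\label{B.5}
\|N_{\rm new}\|=O(\bar\nu/\sqrt m),\qquad
z_{\rm new}\propto\sum_i\chi_iB_iz^{(i)}+O(\iota).\tag{B.5}
\end{equation}

We finally remove the local noise. Every nonzero $B_i$ has norm at least
$h\alpha$. Put $\bar B=B_i/\|B_i\|$. By \eqref{B.4}, up to positive scalars the
local iterates satisfy $u_{l+1}=\bar Bu_l+O(\iota\|u_l\|/(h\alpha))$ with
$u_0=z$. Thus $u_q=\bar B^qz+O(ph^2\alpha^2)$ for $q\leq p-1$. Consequently,
\begin{equation}\label{B.6}
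\text{if }\|\bar B^qz\|\geq\alpha/2,\text{ the $q$-th local iterate is within }
h\alpha\text{ of }\bar B^qz/\|\bar B^qz\|.\tag{B.6}
\end{equation}

\paragraph{Third step: Simulate the network.}
For a global state, take $e_0^\intercal z>0$ and let
$\hat z=z/(e_0^\intercal z)$. We call the state \emph{ready} if
$\|\hat z-e_0-\frac y2e_*\|\leq h^{3p+1}$ for a sign $y$. We say that it
\emph{encodes} $(y,x)$ if
\[
\|\hat z-e_0-\tfrac y2e_*-\alpha x\|\leq\sqrt h\,\alpha .
\]
An encoding state is ready, and $\mathrm{dec}$ returns its $x$. In this step all
rounds are assumed good.

\emph{The state after round one is ready.} The initial $z$ is uniform on the
sphere up to sign. By \eqref{B.3} and Lemma~\ref{lem:gauss}(b,c), with
probability at least $0.995$ the start has $\|N\|\leq1/h$ and
$|e_0^\intercal z|,|e_*^\intercal z|\geq h$. By \eqref{B.6}, the carrier and the
sensor then contribute $\pm e_0$ and $\pm\frac12e_*$ to \eqref{B.5}, up to
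$O(h\alpha)$. All other machines together contribute $O(dh^{3p+2})$.

\emph{A ready state is followed by an encoding state.} Put $\tau_1=y$ and
$\tau_j=1$ for $j\geq2$. Since $|\xi_j|\geq h^{3p}$, readiness gives
\[
a_j^\intercal\hat z=\xi_j(1+O(h)),\qquad b_j^\intercal\hat z=\tau_jc_j(1+O(h)).
\]
Hence, for gate $j$,
\[
\bar B^{p-1}\hat z=\tau_jc_jh^{3p-3}
\big\{(1+O(h))\,b_j+\tau_jh^2(1+O(h))\,a_j\big\}.
\]
The product $\chi_iB_iz^{(i)}$ does not change when $z^{(i)}$ is reversed. So by
\eqref{B.6} we may take
\begin{equation}\label{B.7}
z^{[j]}=v_j+O(h^2),\qquad B_{[j]}z^{[j]}=\alpha\big(\tau_je_j+O(h)\big).\tag{B.7}
\end{equation}
The carrier has $z^{({\rm car})}=e_0+O(\iota)$. We let the sensor start from the
basis $Z(N,yz)$. Then \eqref{B.4} gives
$z^{({\rm sen})}=e_*+O(\bar\nu/\eta_0)$. The reference contributes $O(h\alpha)$.
Therefore
\begin{equation}\label{B.8}
z_{\rm new}\propto\chi_{\rm car}e_0+\tfrac12\chi_{\rm sen}e_*
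+\alpha\sum_j\tau_j\chi_{[j]}e_j+O(dh\alpha),\tag{B.8}
\end{equation}
which is an encoding state, whatever the signs are.

\emph{An encoding state is updated correctly.} Suppose the state encodes $(y,x)$.
For the reference,
\[
\bar B^{p-1}\hat z=\alpha(e_0+x+e),\qquad
e\in\spn\{e_1,\dots,e_J\},\quad\|e\|\leq\sqrt h .
\]
The vector $e_0+x+e$ has norm at most $2\sqrt d$. Its inner product with $e_0$ is
$1$, and with $v_1$ it is $h$. For $j\geq2$, its inner product with $v_j$ has the
sign of $w_j^\intercal(e_0+x)$ and absolute value at least
$1/(2d^2)-\sqrt h\geq h$. By \eqref{B.6} and \eqref{B.7}, the corresponding inner
products $\langle z^{(i)},z^{(1)}\rangle$ have the same signs, and their absolute
values are at least $h/(2\sqrt d)-O(h^2)\geq h^2$. Thus
\[
\chi_{\rm car}=\chi_{[1]}=1,\qquad
\chi_{[j]}=\sign\big(w_j^\intercal(e_0+x)\big)\quad(j\geq2).
\]
By \eqref{B.8}, the new state encodes $(\chi_{\rm sen},x')$, where $x'$ is given
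by \eqref{3.4}.

For $t\geq3$, define $y(t)$ as the value of $\chi_{\rm sen}$ in round $t$ if the
start was as above and all earlier rounds were good. Otherwise set $y(t)=\pm1$
under $\mathcal D^\pm$. This proves (a), and (b) is trivial in the second case.

\paragraph{Fourth step: Symmetry of the sensor.}
Condition on an encoding state with $\|N\|=O(\bar\nu/\sqrt m)$. We do not assume
that the coming round is good. Let $\tilde Z=Z(\tilde N,\tilde z)$ be the basis
of the reference after $p-2$ steps, and let
\[
Y^1=A_1\tilde Z+\nu_0G,\qquad Y^0=(\I-e_*e_*^\intercal)A_1\tilde Z+\nu_0G .
\]
Write $Z_{\rm s}=Z^{({\rm sen})}$, which is independent of $(Y^0,Y^1)$. Since
orientations are preserved, $\chi_{\rm sen}=\sign\det(Z_{\rm s}^\intercal Y^1)$.

We first replace $Y^1$ by $Y^0$. For signs $a,b$, let $g(a,b)$ be the expectation
of $\sign\det(Z_{\rm s}^\intercal Y^0)$ when the sensor starts from $Z(aN,yz)$
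and the reference from $Z(bN,z)$. The law of the oriented span after a noisy
step depends only on the oriented span before it. Reversing the latter reverses
the former. We use two orthogonal maps.
\begin{itemize}
\item The reflection $\Gamma=\I-2e_*e_*^\intercal$ preserves the law of $Y^0$ and
commutes with $A_{\rm sen}$. By \eqref{B.2},
\[
\Gamma A_{\rm sen}Z(aN,yz)=A_{\rm sen}Z(-aN,yz)\diag(\I_k,-1).
\]
Applying $\Gamma$ to both machines gives $g(-a,b)=-g(a,b)$.
\item The map $\Theta=(-\I_k)\oplus\I_{d-k}$ commutes with all matrices involved,
and $\Theta Z(N,z)=Z(-N,z)\diag(-\I_k,1)$. The orientation factors $(-1)^k$ of
the two machines cancel. Hence $g(-a,-b)=g(a,b)$.
\end{itemize}
If $r=1$, then $N$ is absent and $g(1,1)=0$. In general,
$g(1,1)=\frac14\sum_{a,b}ab\,g(a,b)$. By independence, this is at most
$\TV_{\rm s}\TV_{\rm r}$ in absolute value. Here $\TV_{\rm s}$ and $\TV_{\rm r}$
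are the total variation distances between the runs from $N$ and from $-N$, for
the sensor and the reference. Applying Lemma~\ref{lem:gauss}(a) to the first
local step, each is $O(\eta_0\sqrt d\,\|N\|/\nu_0)=O(d\bar\nu/\iota)$. For large
$C_0$ we obtain
\begin{equation}\label{B.9}
\big|\E\sign\det(Z_{\rm s}^\intercal Y^0)\big|\leq\gamma.\tag{B.9}
\end{equation}

\paragraph{Fifth step: Bias of the sensor.}
Under $\mathcal D^\pm$,
\[
Y^1-Y^0=\pm\frac{\kappa\nu_0}{2}\,e_*(e_0\pm e_*)^\intercal\tilde Z .
\]
Condition on $\tilde Z$ and $Z_{\rm s}$. By Lemma~\ref{lem:gauss}(a), this shift
always changes the expected sign by at most $\kappa$.

Suppose that the Gaussian matrices producing $\tilde Z$ and $Z_{\rm s}$ have norm
at most $4\sqrt d$. Then $\|\tilde N\|=O(\bar\nu)$ by \eqref{B.4}. So deleting
the first $k$ columns of the shift changes the expected sign by at most
$h\kappa$. If $p=2$, then $\tilde z=z$. If $p\geq3$, then $\tilde z=e_0+O(h)$ by
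\eqref{B.6}, because $\alpha^{1/(p-1)}\leq h^3$. In both cases the last column of
the shift is $\pm\kappa'\nu_0e_*$ with $\kappa/5\leq\kappa'\leq\kappa$.

Condition further on the matrix $W$ formed by the first $k$ columns of $Y^0$. The
remaining shift still changes the expected sign by at most $\kappa$. Suppose that
the first $k$ columns of $G$ have norm at most $4\sqrt d$. Write
$Z_{\rm s}=[W_{\rm s},z_{\rm s}]$. Then $W_{\rm s}^\intercal W=\I_k+O(h)$ and
$z_{\rm s}^\intercal W=O(\bar\nu)$. By the Schur complement formula,
\[
\sign\det\big(Z_{\rm s}^\intercal[W,u]\big)=\sign\langle\ell,u\rangle
\quad\text{for all }u,
\]
where $\ell$ is a unit vector with
$\ell=z_{\rm s}+O(\bar\nu)=e_*+O(\bar\nu/\eta_0)$. The last column of $Y^0$ is
$\mathcal N(f,\nu_0^2\I_d)$, with $f\perp e_*$ and $\|f\|\leq\eta_0h+\nu_0$.
Hence $\varrho:=\langle\ell,f\rangle/\nu_0=O(h\sqrt d+\iota)$ lies in $[-1,1]$.
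With $\Phi$ the standard normal distribution function, the probability of a
positive sign moves from $\Phi(\varrho)$ to
$\Phi(\varrho\pm\kappa'\langle\ell,e_*\rangle)$. This is a change of at least
$c\kappa$ in the direction $\pm$.

The two norm conditions fail with total probability at most
$2pe^{-2d}\leq2e^{-d}$. Combining these bounds with \eqref{B.9},
\[
\pm\E\chi_{\rm sen}\geq\big(c-h-O(e^{-d})\big)\kappa-\gamma\geq c_0\kappa-\gamma.
\]
This proves (b). \hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:lower}}

\paragraph{First step: Build a counter.}
Let $L=2^b-1$ be the largest number of this form with $L^2\leq R$. Then
$L\geq\sqrt R/3$. Besides the input unit $x_1$, the network has bits
$q_0,\dots,q_{b-1}$, which represent an integer $q\in[0,L]$ with $+1$ standing for
the digit one. It also has the following units:
\begin{itemize}
\item a copy $q_j'\leftarrow\sign(\frac12+q_j)$, for $0\leq j<b$;
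\item a carry $U_j\leftarrow\sign(x_1+\sum_{l<j}q_l-j-\frac12)$, for
$0\leq j\leq b$;
\item a borrow $U_j'\leftarrow\sign(-x_1-\sum_{l<j}q_l-j-\frac12)$, for
$0\leq j\leq b$.
\end{itemize}
The bits are updated by
\[
q_j\leftarrow\sign\Big(\tfrac12+q_j'+(U_j-2U_{j+1}+U_b)
-(U_j'-2U_{j+1}'+U_b')\Big).
\]
In $0/1$ variables, the expression after $\frac12$ is the usual formula for digit
$j$ after adding or subtracting one. The terms $U_b$ and $U_b'$ cancel the update
in case of overflow. The coefficients sum to one, so the formula is equally valid
in $\pm1$ variables. From any initial state, therefore,
\[
q(t+2)=\min\{L,\max\{0,q(t)+x_1(t)\}\}.
\]
The network has $J=4b+3=O(\log T)$ units.

\paragraph{Second step: Read the leading bit.}
Put $\beta=12/L$ and $\kappa=2\beta/c_0$. If $C$ is large, then $\kappa\leq1$,
Theorem~\ref{thm:sim} applies, and $\gamma\leq T^{-1/2}\leq\beta$. Under
$\mathcal D^+$, each $y(t)$ thus has conditional mean at least $\beta$. With
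probability at least $0.99$, the final value $q(R)$ results from at least
$(R-5)/2\geq L^2/4$ counter steps driven by every second $y(t)$. The result is
monotone in the starting value, so we may compare with a counter started at zero.
By Lemma~\ref{lem:drift}, the leading bit decoded from $V_R$ is $+1$ with
probability at least $0.979$. The same argument for $L-q$ shows that under
$\mathcal D^-$ it is $-1$ with probability at least $0.979$. The two laws of
$V_R$ are therefore at total variation distance at least $0.95$.

\paragraph{Third step: Pass to neighbors.}
Change the differing records one at a time. By the triangle inequality,
$\Ext\geq0.95/\lceil\kappa s\nu\rceil$. Since $\kappa\leq72/(c_0\sqrt R)$, this
gives the first inequality in \eqref{3.3} and the last claim of the theorem. The
second inequality follows from \eqref{2.3}. \hfill$\blacksquare$

\subsection*{C. Technical lemmas}

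\begin{lem}[Contraction]\label{lem:contract}
Let $\|A\|\leq1$, and let $K$ and $[\,\cdot\,]$ be as in Part A. For continuous
$f$ with $[f]<\infty$, we have $[Kf]\leq e^{-1/(18\Lambda)}[f]$.
\end{lem}

\begin{proof}
Fix an orthonormal $X$ and let $u=(Kf)_X$. Then $u=\E f_Y$, where
$Y=[Y_0,y_1,y_2]=AX+\sigma G$ and $G$ now has $r+1$ columns. We work in the
Hilbert space of functions modulo constants with the norm $\|\cdot\|_*$. The group
$GL_2(\R)$ acts on it by isometries. The action is strongly continuous, as one
checks on the dense set of smooth functions.

Let $S_t=\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. The rotation
by $\phi\in[-\pi/2,\pi/2]$ equals $S_aS_b^\intercal S_a$ with $a=-\tan(\phi/2)$
and $b=\sin\phi$, both in $[-1,1]$. The average of $u$ over these rotations is
constant. Hence some rotation moves $u$ by at least $\|u\|_*$, and one of its
three factors moves $u$ by at least $\|u\|_*/3$. We assume that this factor is
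some $S_t$; otherwise exchange the roles of $y_1$ and $y_2$ below. Let $\mu$ be
the spectral measure of $u$ for the group $(S_t)$. It has mass $\|u\|_*^2$. Since
$|e^{\mathrm it\omega}-1|^2\leq\min\{\omega^2,4\}$ for $|t|\leq1$,
\begin{equation}\label{C.1}
\int\min\{\omega^2,4\}\,\mu(d\omega)\geq\|u\|_*^2/9.\tag{C.1}
\end{equation}

Let $g$ be the last column of $G$. Put $t=\sigma\langle g,y_1\rangle/\|y_1\|^2$
and $Y'=[Y_0,y_1,y_2-ty_1]$. Given $Y'$, the variable $t$ is $\mathcal N(0,v)$
with $v=\sigma^2/\|y_1\|^2$. Also $f_Y=f_{Y'}\circ S_t$. Therefore
\[
\|u\|_*^2=\E\big\langle f_{Y'},\,\E[u\circ S_{-t}\mid Y']\big\rangle_*
\leq[f]\Big(\int\E e^{-v\omega^2}\mu(d\omega)\Big)^{1/2}.
\]
We have
\[
1-e^{-v\omega^2}\geq\frac{\omega^2}{\omega^2+1/v}
\geq\frac{\min\{\omega^2,4\}}{4+1/v},\qquad\E[4+1/v]\leq\Lambda .
\]
By Jensen's inequality and \eqref{C.1}, the last integral is at most
$(1-1/(9\Lambda))\|u\|_*^2$. The claim follows.
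\end{proof}

\begin{lem}[Counter with drift]\label{lem:drift}
Let $L\geq12$ and $\beta=12/L$. Let $y_1,y_2,\dots$ be adapted signs with
conditional means at least $\beta$. Put $q_0=0$ and
$q_t=\min\{L,\max\{0,q_{t-1}+y_t\}\}$. Then $\mathbb P(q_t\leq L/2)\leq0.011$ for
all $t\geq L^2/4$.
\end{lem}

\begin{proof}
Let $u_t=L-q_t$ and $\Psi(u)=e^{\beta u}-\beta u$. This function is positive,
convex and minimal at $0$, so truncation to $[0,L]$ does not increase it. For
$u\geq0$ we have $\Psi(u-1)\leq\Psi(u+1)$, so the worst case is a conditional
mean equal to $\beta$. Since $\cosh\beta-\beta\sinh\beta\leq1-\beta^2/3$,
\[
\E\Psi(u_t)\leq(1-\beta^2/3)\,\E\Psi(u_{t-1})+\beta^2 .
\]
Thus $\E\Psi(u_t)\leq e^{\beta L-t\beta^2/3}+3\leq4$. Markov's inequality gives
the bound $4/(e^6-6)<0.011$.
\end{proof}

\subsection*{D. Auxiliary lemmas}

\begin{lem}[Gaussian facts]\label{lem:gauss}
\leavevmode
\begin{itemize}
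\item[(a)] Let $\varrho=\|a-b\|/\sigma$. The laws $\mathcal N(a,\sigma^2\I)$ and
$\mathcal N(b,\sigma^2\I)$ have total variation distance at most $\varrho/2$ and
Kullback--Leibler divergence $\varrho^2/2$. Their likelihood ratio has second
moment $e^{\varrho^2}$ under the law in the denominator.
\item[(b)] A $d\times r$ standard Gaussian matrix with $r\leq d$ satisfies
$\mathbb P(\|G\|>4\sqrt d)\leq e^{-2d}$ \citep[Theorem II.13]{davidson2001}.
\item[(c)] A $k\times k$ standard Gaussian matrix satisfies
$\mathbb P(\|G^{-1}\|>t)\leq k^{3/2}/t$.
\end{itemize}
\end{lem}

Part (c) is a union bound, because the norm of each row of $G^{-1}$ is
distributed as $1/|\mathcal N(0,1)|$.

\begin{lem}[Principal angles, \citealp{james1954}]\label{lem:james}
Fix an $r$-dimensional subspace $U$ and let $q=\min\{r,d-r\}$. A uniform
$r$-dimensional subspace is obtained from $U$ by replacing $u_l$ with
$u_l\cos\theta_l+u_l'\sin\theta_l$ for $l\in[q]$. Here $(u_l)$ and $(u_l')$ are
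uniform orthonormal $q$-frames in $U$ and $U^\perp$, the frames and the angles are
independent, and $\theta\in[0,\pi/2]^q$ has density proportional to
\[
\prod_l\sin^{|d-2r|}\theta_l\prod_{l<l'}
\sin(\theta_l+\theta_{l'})\sin|\theta_l-\theta_{l'}| .
\]
\end{lem}

\end{document}
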